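# THE ORDER TYPE OF THE HIERARCHY OF LEARNING WITH ERROR

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Changizi showed that the criteria $EX^\delta$, under which a prediction at $x$ may be off by a recursive amount $\delta(x)$, form a dense lattice $\Delta$ under inclusion. The order type of $\Delta$ is characterized here, and a limit is placed on what further first-order properties can say about it. Let $\Delta^A$ be the hierarchy obtained when learners, hypotheses and error bounds all have the oracle $A$. With values in the natural numbers, all $\Delta^A$ have the same decidable first-order theory, yet $\Delta^A$ and $\Delta^B$ are isomorphic if and only if $A'\equiv_T B'$. With rational values there is only one order type, and its first-order theory determines it among countable orders. A recursive lattice isomorphic to $\Delta$ is also constructed, and in every such lattice the operation of adding one unit of error is shown to have degree $\mathbf{0}''$. More generally, $\Delta^{\emptyset^{(n)}}$ has a recursive copy as a lattice exactly when $n=0$, and as a partial order exactly when $n\le1$.

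*Keywords:* inductive inference, approximate learning, order type, Turing jump, recursive lattices.

## 1. Introduction

Changizi [3] added error bounds to Gold's model of inductive inference [6] and began the study of the resulting order $\Delta$. His Theorem 7 shows that $\Delta$ is a dense, incomplete lattice with incomparable elements. It leaves the following questions unanswered.

1. What is the order type of $\Delta$, and can properties like density and the lattice laws determine it?
2. Does the order type depend on whether the measured quantity is dense?
3. Can the order be presented by an algorithm?

The purpose of this paper is to answer these questions.

### 1.1. First-Order Descriptions

A description of $\Delta$ can be tested against the hierarchies $\Delta^A$ that arise when all computations may consult an oracle $A$. No first-order sentence distinguishes any two of these. Nevertheless the bare inclusion order remembers the degree of $A'$, and remembers nothing else about $A$ (Theorem 3). So even the complete first-order strengthening of Changizi's theorem holds in continuum many nonisomorphic error hierarchies. Theorem 2 gives two further conditions that single out $\Delta$.

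### 1.2. Rational vs. Natural Values

Changizi considers both natural and rational values, and observes that his results do not depend on the choice. The order type does depend on it. Over the rationals the oracle leaves no trace, and the first-order theory has just one countable model (Theorem 1).

### 1.3. Effective Descriptions

Inclusion between criteria cannot be decided from programs for their error bounds. Moreover, the position of a single criterion in $\Delta$ can encode $\emptyset''$. It is still possible to number the criteria so that inclusion, least upper bounds and greatest lower bounds are all recursive. Theorem 4 gives this construction together with lower bounds, which match it when the oracles are finite jumps of $\emptyset$.

### 1.4. Earlier Work

The order $\Delta$ is an effective reduced power of $(\omega,\le)$, and several tools come from model theory. Lemma 2 is an instance of the Feferman–Vaught method [5]. Theorem 1 is an effective counterpart of known results on countably categorical powers [12]. Lemma 3 plays the part that saturation plays for full reduced powers [9]. Without parameters, that lemma is essentially the known description of the sets of cluster points of computable sequences [1,10]. Lemma 5 adapts an argument of Calvert et al. [2, Theorem 2.5] from recursive to recursively enumerable types.

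The closest analog of Theorem 3 appears to be Hammond's theorem [7] that the lattices of $A$-r.e. and $B$-r.e. sets modulo finite sets are *effectively* isomorphic iff $A'\equiv_TB'$. No effectiveness is required of the isomorphisms here. Theorem 3 also contrasts with the behavior of cohesive powers of the standard $(\omega,\le)$, which all have the same order type [4].

## 2. Preliminaries

### 2.1. Notation

$\omega$ is the set of natural numbers and $Q^+$ the set of nonnegative rationals. $A,B,X$ range over oracles, and $A'$ is the jump of $A$. Write $\delta\le^*\gamma$ if $\delta(x)\le\gamma(x)$ for almost all $x$, that is, for all but finitely many. Bars denote finite tuples, which may be empty. By convention $\max\emptyset=0$ and $\min\emptyset=\infty$.

A set $S$ is $\Sigma_2^A$ iff it is r.e. in $A'$. Equivalently, there is an $A$-recursive relation $R$ such that $i\in S$ iff $R(i,x)$ holds for only finitely many $x$. The passage between these forms is effective [11].

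The following standard facts are used; see [8] for the first two.

- The structures $(\omega,\le,0,+1)$ and $(Q^+,\le,0)$ have effective quantifier elimination.
- (Ryll-Nardzewski) A complete countable theory with finitely many inequivalent formulas in each finite set of variables has at most one countable model up to isomorphism.
- (Dickson) Every infinite sequence in $\omega^k$ has a term that is coordinatewise at most some later term.

### 2.2. $EX^\delta$-identification

**Definition 1** Let $\delta:\omega\to\omega$ be $A$-recursive. (a) A machine with oracle $A$ *identifies $f:\omega\to\omega$ with error $\delta$* iff, on every enumeration of the graph of $f$, its outputs converge to an $A$-program for a total $g$ with $|g(x)-f(x)|\le\delta(x)$ for all $x$. (b) $A\text{-}EX^\delta$ consists of the sets of functions whose members are all so identified by one machine. (c) $\Delta^A$ is the set of these criteria, ordered by inclusion, and $\Delta=\Delta^\emptyset$. (d) $\Delta_Q^A$ is defined likewise, with $f,g$ rational-valued and $\delta:\omega\to Q^+$.

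As in [3], $f$ need not be computable. The first lemma is the relativized form of Changizi's hierarchy theorems, and his counting argument proves it.

**Lemma 1** *With either natural or rational values, $A\text{-}EX^\delta\subseteq A\text{-}EX^\gamma$ iff $\delta\le^*\gamma$.*

**Proof.** If $\delta\le^*\gamma$, patch each hypothesis with the observed data at the finitely many exceptional arguments. Otherwise $S=\{x:\gamma(x)<\delta(x)\}$ is infinite. A program for $\delta$ is within $\delta$ of every $f$ such that $f(x)\in\{0,2\delta(x)\}$ for all $x$. These functions have uncountably many restrictions to $S$, and no hypothesis is within $\gamma$ of two different restrictions. There are only countably many hypotheses. □

From now on a criterion is identified with its error bound modulo finite differences. Meet and join are the pointwise minimum and maximum.

## 3. Profiles

In this section $N$ is either $(\omega,\le,0)$ or $(Q^+,\le,0)$, and error bounds take values in $N$. A *condition* is a first-order formula interpreted in $N$. Truth of a condition at given values is decidable, and so is implication between conditions. The *pattern* of a tuple $\bar u$ of values records which inequalities hold among $0,u_1,\ldots,u_n$.

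**Definition 2** (a) For a condition $\varphi$, write $\varphi^*(\bar\delta)$ iff $\varphi(\bar\delta(x))$ holds for almost all $x$. (b) The *profile* of $\bar\delta$ is $E(\bar\delta)=\{\varphi(\bar u):\varphi^*(\bar\delta)\}$. (c) A *filter* in the variables $\bar u$ is a nonempty set of satisfiable conditions in $\bar u$ closed under conjunction and implication. (d) A filter $F$ in $\bar u,v$ *extends* a filter $E$ in $\bar u$ iff $E$ consists of exactly those members of $F$ in which $v$ is not free.

The profile of a tuple of $A$-recursive bounds is a $\Sigma_2^A$ filter, and $E(\bar\delta,\gamma)$ extends $E(\bar\delta)$.

**Lemma 2** *In $\Delta^A$, every first-order formula built from the relations $\varphi^*$ is equivalent to a Boolean combination of these relations, found effectively and independently of $A$. Hence the theory of $\Delta^A$, even with all these relations, is decidable and independent of $A$. The same holds for $\Delta_Q^A$.*

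**Proof.** Order and equality are $(u\le v)^*$ and $(u=v)^*$, and the star commutes with conjunction. It therefore suffices to prove

$$\exists\bar\gamma\Big[\varphi^*(\bar\delta,\bar\gamma)\wedge\bigwedge_{j=1}^k\neg\psi_j^*(\bar\delta,\bar\gamma)\Big]
\iff
(\exists\bar w\,\varphi)^*(\bar\delta)\wedge\bigwedge_{j=1}^k\neg\big(\forall\bar w(\varphi\to\psi_j)\big)^*(\bar\delta).\tag{1}$$

The direction $\Rightarrow$ is immediate. For the converse, each set
$$S_j=\{x:\exists\bar w(\varphi\wedge\neg\psi_j)\text{ holds at }\bar\delta(x)\}$$
is infinite and $A$-recursive. If $k>0$, choose an increasing $A$-recursive sequence that visits $S_1,\ldots,S_k$ cyclically. At a visit to $S_j$, let $\bar\gamma(x)$ witness $\varphi\wedge\neg\psi_j$. At all other $x$, let it witness $\varphi$ if possible, and be zero otherwise.

Finally, a starred sentence is true iff the sentence is true in $N$. □

The next lemma satisfies infinitely many conditions at once. Informally, any behavior that is compatible with the given bounds and is not too complex is the behavior of some further bound.

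**Lemma 3** *Let $\bar\delta$ be $A$-recursive, and let $F$ be a $\Sigma_2^A$ filter extending $E(\bar\delta)$. Then $E(\bar\delta,\gamma)=F$ for some $A$-recursive $\gamma$. A program for $\gamma$ can be computed from programs for $\bar\delta$ and a $\Sigma_2^A$ index for $F$.*

**Proof.** List the conditions in $\bar u,v$ as $\varphi_0,\varphi_1,\ldots$. Take an $A$-recursive $R$ such that $\varphi_i\in F$ iff $R(i,y)$ holds for finitely many $y$. Put
$$r_x(i)=\max(\{i\}\cup\{y\le x:R(i,y)\}).$$
Sort the indices $i\le x$ lexicographically by $(r_x(i),i)$. For $k\le x$, let $\theta_{k,x}$ be the conjunction of the first $k$ conditions in this order.

The rank $r_x(i)$ is nondecreasing in $x$, and is bounded iff $\varphi_i\in F$. Only indices $i\le m$ can have rank at most $m$, and $F$ is an infinite set of formulas. Hence, for each $k$, the condition $\theta_{k,x}$ is eventually a fixed $\theta_k\in F$. Every member of $F$ is a conjunct of some $\theta_k$.

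For $i\le k$, *requirement $(i,k)$* asks for a stage $x\ge k$ at which $(\bar\delta(x),\gamma(x))$ satisfies $\theta_{k,x}\wedge\neg\varphi_i$. Order the requirements by $k$ and then by $i$.

At stage $x$, if some requirement that has not yet been served can be met, choose $\gamma(x)$ to serve the first such requirement. Otherwise choose $\gamma(x)$ to satisfy $\theta_{k,x}$ for the largest possible $k\le x$; the value $k=0$ is always possible. This defines $\gamma$ recursively in $A$, with the stated uniformity.

Fix $k$. Since $F$ extends $E(\bar\delta)$, the condition $\exists v\,\theta_k$ holds at almost all $\bar\delta(x)$. Only finitely many stages serve requirements with second coordinate below $k$. So $\theta_k$ holds at almost all $(\bar\delta(x),\gamma(x))$. Thus $F\subseteq E(\bar\delta,\gamma)$.

Now let $\varphi_i\notin F$ and $k\ge i$. Then $\forall v(\theta_k\to\varphi_i)$ is not in $F$, so it fails at infinitely many $\bar\delta(x)$. Requirement $(i,k)$ can therefore be met at infinitely many stages. It has finitely many predecessors, so it is served. As $k$ is arbitrary, $\varphi_i$ fails infinitely often, and $\varphi_i\notin E(\bar\delta,\gamma)$. □

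## 4. Order Type

### 4.1. Rational Values

**Theorem 1** *For every $A$, the order $\Delta_Q^A$ is isomorphic to the set of periodic sequences in $Q^+$, ordered pointwise. Every countable order with the same first-order theory is isomorphic to it. This theory differs from that of $\Delta$.*

**Proof.** Over $Q^+$, a condition depends only on the pattern of its arguments. By Lemma 2 there are finitely many inequivalent formulas in each finite set of variables, so the theory has one countable model.

Equivalence (1) also holds for periodic sequences. If $\bar\delta$ has period $p$, divide $\omega$ into blocks of length $p$ and assign them cyclically to $\psi_1,\ldots,\psi_k$. In a block assigned to $\psi_j$, use the first witness of $\varphi\wedge\neg\psi_j$ where there is one. Everywhere else use the first witness of $\varphi$. The result is periodic. So the periodic sequences have the same theory, and for them $\le^*$ is the pointwise order.

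In $\Delta$, the interval between the constants $0$ and $1$ is complemented. In $\Delta_Q^A$ no nontrivial interval $[\delta,\gamma]$ is complemented, since $(\delta+\gamma)/2$ has no complement in it. This is a first-order difference. □

### 4.2. Natural Values

For the rest of the paper $N=(\omega,\le,0)$. The first step is to recover profiles from inclusion alone.

**Lemma 4** *Each relation $\varphi^*$ is first-order definable in the order $\Delta^A$, by a formula independent of $A$.*

**Proof.** The least element $0$, meet and join are definable. Write $\delta\ll\gamma$ if $\delta(x)<\gamma(x)$ for almost all $x$. Then
$$\delta\ll\gamma\iff\forall\eta\,[\min(\eta,\gamma)\le^*\delta\ \Rightarrow\ \eta\le^*\delta].\tag{2}$$
The direction $\Rightarrow$ holds pointwise. If $\gamma(x)\le\delta(x)$ infinitely often, adding $1$ to $\delta$ at exactly those arguments gives an $\eta$ violating the right side. So $\delta+1$ is definable, as the least $\gamma$ with $\delta\ll\gamma$.

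Let $\delta\setminus\eta$ equal $\delta$ where $\eta$ vanishes, and $0$ elsewhere. It is definable as the greatest $\gamma\le^*\delta$ whose meet with $\eta$ is $0$.

The negation of $s\le t$ is $t+1\le s$. By quantifier elimination, every condition is therefore a conjunction of clauses $s_1\le t_1\vee\cdots\vee s_k\le t_k$, whose terms are built from variables, $0$ and $+1$. Such a clause holds almost everywhere iff
$$\exists\eta_1\cdots\exists\eta_k\Big[\min(\eta_1,\ldots,\eta_k)\le^*0\ \wedge\ \bigwedge_j (s_j\setminus\eta_j)\le^*t_j\Big].$$
For necessity, let $\eta_j$ be the characteristic function of the set where $s_j>t_j$. For sufficiency, note that at almost every argument some $\eta_j$ vanishes. □

Let $\mathrm{Th}(\Delta)$ be the first-order theory of the order $\Delta$. By Lemma 2 it is decidable and is the theory of every $\Delta^A$. By Lemma 4, tuples in any model of $\mathrm{Th}(\Delta)$ have profiles. These are filters, and $E(\bar a,b)$ extends $E(\bar a)$, because these facts are expressed by sentences true in $\Delta$.

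The following theorem characterizes the order type.

**Theorem 2** *A countable order $P$ is isomorphic to $\Delta^A$ iff it is a model of $\mathrm{Th}(\Delta)$ and*

1. *every tuple in $P$ has a $\Sigma_2^A$ profile, and*
2. *for every $\bar a$ in $P$ and every $\Sigma_2^A$ filter $F$ extending $E(\bar a)$, there is $b\in P$ with $E(\bar a,b)=F$.*

**Proof.** By Lemmas 2 and 3, $\Delta^A$ has these properties, and by Lemma 4 isomorphisms preserve them.

Conversely, let $P$ have them. The empty tuples of $P$ and $\Delta^A$ have the same profile. Suppose $\bar a$ in one order and $\bar b$ in the other have the same profile. For any further element $a$, the filter $E(\bar a,a)$ is $\Sigma_2^A$ and extends $E(\bar b)$. So it equals $E(\bar b,b)$ for some $b$. Going back and forth gives a bijection preserving profiles, and hence order. □

The next theorem is the main result. Recall that an embedding is *elementary* if it preserves all first-order formulas.

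**Theorem 3** *(a) $\Delta^A$ embeds elementarily in $\Delta^B$ iff $A'\le_TB'$. (b) $\Delta^A\cong\Delta^B$ iff $A'\equiv_TB'$.*

**Proof.** ($\Leftarrow$) If $A'\le_TB'$, every $\Sigma_2^A$ set is $\Sigma_2^B$. Lemma 3, with oracle $B$, then maps the elements of $\Delta^A$ one at a time into $\Delta^B$ so that profiles are preserved. By Lemma 2 the map is elementary. If $A'\equiv_TB'$, the two classes of sets coincide, and Theorem 2 gives an isomorphism.

($\Rightarrow$) Let $S$ be $\Sigma_2^A$, with $n\in S$ iff the $A$-recursive relation $R(n,y)$ holds for finitely many $y$. Using a recursive pairing bijection, put
$$\delta_S(\langle n,y\rangle)=\begin{cases}n+1&\text{if }R(n,y),\\0&\text{otherwise.}\end{cases}$$
Then
$$n\in S\iff\delta_S(x)\ne n+1\text{ for almost all }x.\tag{3}$$
By Lemma 4, an elementary embedding sends $\delta_S$ to a $B$-recursive bound with the same profile. That bound also satisfies (3), so $S$ is $\Sigma_2^B$. Taking $S$ to be $A'$ and then its complement shows that both are r.e. in $B'$. Hence $A'\le_TB'$. For (b), apply this to the isomorphism and its inverse. □

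**Corollary 1** *There are continuum many pairwise nonisomorphic hierarchies $\Delta^A$, each having every first-order property of $\Delta$. Also, $\Delta^A\cong\Delta$ iff $A'\equiv_T\emptyset'$.*

## 5. Recursive Copies

An $X$-recursive *order copy* of $\Delta^A$ is an isomorphic $X$-recursive order on $\omega$. It is a *lattice copy* if meet and join are $X$-recursive as well. Copies will be built by removing one jump at a time.

**Definition 3** (a) $\Phi_0$ consists of the conditions $u\le v$, for variables $u,v$. (b) $\Phi_1$ consists of the conditions $\min Y\le\max Z$, for finite sets of variables $Y\ne\emptyset$ and $Z$. (c) $\Phi_2$ consists of all quantifier-free conditions in $\le$ and $0$. (d) An $X$-recursive *$i$-copy* of $\Delta^A$ is a bijective numbering of $\Delta^A$ under which the relations $\varphi^*$, for $\varphi\in\Phi_i$, are uniformly $X$-recursive.

Thus 0-copies are order copies, and 1-copies are lattice copies.

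### 5.1. Removing One Jump

**Lemma 5** *Let $\mathcal M$ be a structure with domain $\omega$ in a recursive relational language. Suppose there are a relation "$e$ labels $\bar a$" that is r.e. in $X'$, sets $U_e$ uniformly r.e. in $X$, and a partial $X$-recursive function $h$, such that:*

*(i) every tuple has a label;*

*(ii) if $e$ labels $\bar a$, then $U_e$ is the set of existential formulas true of $\bar a$;*

*(iii) if $e$ labels $\bar a$, $\theta$ is existential and $\exists v\,\theta(\bar a,v)$ holds, then $h(e,\theta)$ labels $(\bar a,b)$ for some $b$ with $\theta(\bar a,b)$.*

*Then $\mathcal M$ has an $X$-recursive copy.*

**Proof.** A diagram on distinct constants $c_0,c_1,\ldots$ is built as a growing finite set $\Gamma$ of literals, initially empty. For a tuple $\bar d$ of constants, possibly with repetitions, let $\Gamma[\bar d]$ be the existential formula in $\bar u$ which says that the constants occurring in $\Gamma$ or $\bar d$ can be interpreted by distinct elements so that $\Gamma$ holds and $\bar d$ is interpreted as $\bar u$.

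For $\bar a$ of length $2j$, let $G(\bar a,g)$ be the first pair $(b,e)$ found such that $g$ labels $(\bar a,b)$ and $e$ labels $(\bar a,b,j)$. The function $G$ is partial $X'$-recursive. So $X$ can make guesses that converge to its value wherever it is defined.

Let $\bar a_0$ and $\bar d_0$ be empty, and fix a label $e_0$ of the empty tuple. Perform the following steps for $j=0,1,\ldots$.

*Step $(j,1)$.* Compute $g_j=h(e_j,\Gamma[\bar d_j,c_j])$.

*Step $(j,2)$.* Let $(b_j,e_{j+1})$ be the current guess at $G(\bar a_j,g_j)$, and put $\bar a_{j+1}=(\bar a_j,b_j,j)$. Search for a constant $c$ and a finite $\Gamma'\supseteq\Gamma$ deciding the first $j$ atomic sentences such that, with $\bar d_{j+1}=(\bar d_j,c_j,c)$,
$$\Gamma'[\bar d_i]\in U_{e_i}\ \ (i\le j+1),\qquad\Gamma'[\bar d_i,c_i]\in U_{g_i}\ \ (i\le j).\tag{4}$$
Replace $\Gamma$ by $\Gamma'$.

While the steps run, keep updating the guesses in use. Whenever one changes, return to the start of the earliest step $(i,2)$ affected, keeping $\Gamma$.

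It is shown by induction that each step is started finitely often, that its last run finishes, and that the labels it then produces are correct. At the last start of step $(j,1)$, the number $e_j$ labels $\bar a_j$, and $\Gamma[\bar d_j]$ is true of $\bar a_j$. Since $\mathcal M$ is infinite, (iii) applies. So $g_j$ is defined, it labels some $(\bar a_j,b)$, and $\Gamma[\bar d_j,c_j]\in U_{g_j}$. By (4), all later enlargements of $\Gamma$ preserve this membership.

Thus $G(\bar a_j,g_j)$ is defined, and step $(j,2)$ starts a last time, with the correct guess. At that time $\Gamma[\bar d_j,c_j]$ is true of $(\bar a_j,b_j)$. Hence some bijection from the constants onto $\mathcal M$ satisfies $\Gamma$ and sends $(\bar d_j,c_j)$ to $(\bar a_j,b_j)$. Take $c$ to be the preimage of $j$, and decide atomic sentences according to this bijection. Every label in (4) is correct, so these choices pass the test. Therefore the search finishes.

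The resulting diagram is complete, consistent and $X$-recursive. By (4), the final assignments $\bar d_j\mapsto\bar a_j$ form an injection satisfying it. Every $c_j$ is in the domain and every $j$ is in the range. □

For the relations of an $i$-copy, every existential formula is effectively a disjunction of *basic* formulas
$$\exists\bar w\Big[\varphi^*\wedge\bigwedge_j\neg\psi_j^*\Big],\tag{5}$$
where $\varphi$ is a conjunction of members of $\Phi_i$ and each $\psi_j\in\Phi_i$. It suffices to check (ii) and (iii) for basic formulas, since $h$ can wait for a true disjunct to appear in $U_e$.

### 5.2. Three Applications

**Lemma 6** *$\Delta^A$ has an $A'$-recursive 2-copy.*

**Proof.** Lemma 5 is applied with $X=A'$. Using $A''$, list one total $A$-program for each element of $\Delta^A$, and identify elements with their positions in the list.

Say that $(\bar p,\chi)$ labels $\bar a$ if the $A$-programs $\bar p$ compute total representatives of $\bar a$, and the universal consequences of the condition $\chi(\bar u)$ are exactly the universal members of $E(\bar a)$.

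(i) Some finite conjunction of universal members of $E(\bar a)$ implies all the others. Otherwise there are universal conditions $\chi_1,\chi_2,\ldots$ and tuples $\bar u_k$ satisfying $\chi_1,\ldots,\chi_{k-1}$ but not $\chi_k$. Infinitely many of these tuples have the same pattern. By Dickson's lemma, two of those, with $k<l$, are such that each gap between consecutive values of $(0,\bar u_k)$ is at most the corresponding gap of $(0,\bar u_l)$. Some embedding of $N$ into itself then sends $\bar u_k$ to $\bar u_l$. It preserves the existential condition $\neg\chi_k$, a contradiction. So labels exist.

The labeling relation is r.e. in $A''$. Indeed, $A''$ decides the requirement on $\bar p$. By the preceding paragraph, the requirement on $\chi$ amounts to two statements: some universal $\chi_0\in E(\bar a)$ has the same universal consequences as $\chi$, and $\chi$ implies every universal member of $E(\bar a)$. The first is $\Sigma_2^A$ and the second is $\Pi_2^A$.

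(ii) Apply (1) to (5). The statement $(\exists\bar w\,\varphi)^*(\bar a)$ is r.e. in $A'$, uniformly in $\bar p$. Each condition $\forall\bar w(\varphi\to\psi_j)$ is universal, so its membership in $E(\bar a)$ can be decided from $\chi$.

(iii) Let $\theta(\bar u,v)$ have the form (5), and suppose $\exists v\,\theta(\bar a,v)$. Let $\eta$ be the condition $\exists\bar w\,\varphi$, and put
$$F=\{\xi(\bar u,v):\ \forall v(\eta\to\xi)\in E(\bar a)\}.$$
Since $\exists v\,\eta\in E(\bar a)$, this is a $\Sigma_2^A$ filter extending $E(\bar a)$. Lemma 3 effectively gives a program $q$ for a bound $\gamma$ with $E(\bar a,\gamma)=F$.

Clearly $\eta\in F$. If $\forall\bar w(\varphi\to\psi_j)$ were in $F$, then $\forall v\forall\bar w(\varphi\to\psi_j)$ would be in $E(\bar a)$, contrary to (1). Hence $\theta(\bar a,\gamma)$ holds, again by (1).

For universal $\xi$, the condition $\forall v(\eta\to\xi)$ is equivalent to a universal one. Thus $\xi\in F$ iff $\chi\wedge\eta$ implies $\xi$. So $((\bar p,q),\chi\wedge\eta)$ labels $(\bar a,\gamma)$. □

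**Lemma 7** *Let $i\in\{0,1\}$. If $\Delta^A$ has an $X'$-recursive $(i+1)$-copy, then it has an $X$-recursive $i$-copy.*

**Proof.** Work in the given copy. Up to equivalence, $\Phi_{i+1}$ has finitely many conditions in given variables, and a complete finite list can be computed. Let the label of $\bar a$ record which of them belong to $E(\bar a)$. Labels are $X'$-recursive, and having label $e$ is expressed by a Boolean combination $\lambda_e$ of starred conditions.

*Claim.* If $\bar a$ satisfies (5), there is a label $e'$ such that every $\bar a'$ with the same label as $\bar a$ has witnesses $\bar b$ for (5) with $(\bar a',\bar b)$ labeled $e'$.

The claim implies the hypotheses of Lemma 5. Let $U_e$ consist of the existential formulas implied by $\lambda_e$. Let $h(e,\theta)$ be the first label $g$ such that
$$\forall\bar u\,[\lambda_e\to\exists v(\lambda_g\wedge\theta)].$$
These tests are decidable by Lemma 2. It remains to prove the claim.

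*Case 1: $i=1$.* A label specifies which patterns occur infinitely often. A *rule* assigns to each variable of $\bar w$ one of the terms $0,u_1,\ldots,u_n,1+\max\bar u$. Under a fixed rule, the pattern of $(\bar u,\bar w)$ depends only on that of $\bar u$.

Suppose values $(\bar u,\bar w)$ satisfy $\varphi$ and violate a condition $\min Y\le\max Z$. Let $t$ be the value of $\max Z$. For $y\le t$, let $r(y)$ be the largest of $0,u_1,\ldots,u_n$ that is at most $y$. For $y>t$, let $r(y)$ be the least $u_k\ge y$, or $1+\max\bar u$ if there is none.

The map $r$ is nondecreasing, so it commutes with minimum and maximum. It fixes $0$ and $\bar u$, and $r(t)<r(t+1)$. Hence $(\bar u,r(\bar w))$ still satisfies $\varphi$ and violates the same condition, and it is given by a rule. The same map, with any $t$, shows that whenever $\varphi$ has witnesses, a rule supplies some.

Given $\bar a'$, define $\bar b$ as follows. On the successive occurrences of each recurring pattern, cycle through all rules that satisfy $\varphi$ for that pattern. Use zeros at the finitely many other arguments. Since $\bar a$ satisfies (5), every recurring pattern has such a rule, and each $\psi_j$ is violated by such a rule for some recurring pattern. So $\bar b$ witnesses (5). The recurring patterns of $(\bar a',\bar b)$ depend only on those of $\bar a'$.

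*Case 2: $i=0$.* The inequalities in $\varphi$ generate a preorder $\preceq$ on the variables $\bar u,\bar w$. For a set $Y$ of variables, let $Y^\uparrow$ and $Y^\downarrow$ be the sets of $u_k$ lying respectively above and below some member of $Y$.

Call values $\bar u$ *admissible* if they obey the inequalities that $\preceq$ imposes among the $u_k$. For admissible values, assigning $\max\{y\}^\downarrow$ to each variable $y$ leaves $\bar u$ unchanged and satisfies $\varphi$. Moreover, admissible values extend to a solution of $\varphi$ with $\min Y>\max Z$ iff
$$y\not\preceq z\ \text{ for all }y\in Y,\ z\in Z,\qquad\text{and}\qquad\min Y^\uparrow>\max Z^\downarrow.\tag{6}$$
Necessity is clear. For sufficiency, start from the assignment just given. Among the variables lying above a member of $Y$, raise each value that is below $1+\max Z^\downarrow$ to that number. This preserves $\varphi$, and by (6) it changes neither $\bar u$ nor the variables in $Z$.

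Let $\bar a'$ have the label of $\bar a$. Then $\bar a'(x)$ is almost always admissible. By (1), choose $\bar b$ so that $\varphi$ holds almost always, and so that each condition of $\Phi_1$ in $\bar u,\bar w$ fails infinitely often if its instance of (6) holds infinitely often. All other such conditions necessarily hold almost always.

Whether (6) holds infinitely often depends only on the label of $\bar a'$. So the label of $(\bar a',\bar b)$ is determined. Since $\bar a$ satisfies (5), each $\psi_j$ is among the conditions that fail infinitely often. □

### 5.3. Upper and Lower Bounds

**Theorem 4**

1. *$\Delta^A$ has an $X$-recursive lattice copy if $A'\le_TX'$, and only if $A''\le_TX''$.*
2. *$\Delta^A$ has an $X$-recursive order copy if $A'\le_TX''$, and only if $A''\le_TX'''$.*
3. *$\Delta$ has a recursive lattice copy. In every such copy, the map $\delta\mapsto\delta+1$ has degree exactly $\mathbf 0''$.*

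**Proof.** The copies are obtained from Lemma 6 followed by one or two applications of Lemma 7.

For the lower bounds, take an $X$-recursive lattice copy, and let $s$ be the map $\delta\mapsto\delta+1$ in it. By (2), the relation $\ll$ is $\Pi_1^X$. So the graph of $s$ is $\Pi_2^X$, and $s\le_TX''$.

Fix the elements of the copy that correspond to $0$ and to the bound $\delta_S$ of (3), with $S=A''$. For natural numbers $u$ and $m$,
$$u\ne m\iff\min(u+1,m+1)\le\max(u,m).$$
Therefore
$$n\in A''\iff\min(\delta_S+1,\ n+2)\le^*\max(\delta_S,\ n+1).$$
The constant bounds are found by iterating $s$ on $0$, so $X\oplus s$ decides the right side. Thus
$$A''\le_TX\oplus s\le_TX''.$$
This completes parts 1 and 3.

In an $X$-recursive order copy, meet and join have $\Pi_1^X$ graphs. The copy is therefore an $X'$-recursive lattice copy, and part 1 gives $A''\le_TX'''$. □

**Corollary 2** *Let $m,n\in\omega$. The hierarchy $\Delta^{\emptyset^{(n)}}$ has a $\emptyset^{(m)}$-recursive lattice copy iff $n\le m$. It has a $\emptyset^{(m)}$-recursive order copy iff $n\le m+1$.*

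## 6. Conclusion

Changizi's description of the error hierarchy has been extended to a characterization up to isomorphism, for both natural and rational values. For rational values, first-order properties and countability suffice. For natural values they do not, since the inclusion order records which amounts of error are allowed infinitely often, and through this the jump of the oracle. The unrelativized order nevertheless has a recursive presentation as a lattice. The necessary and sufficient conditions in Theorem 4 agree for finite jumps of $\emptyset$; an exact condition for arbitrary $A$ and $X$ is not obtained here.
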